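# Mixing-Free Finite-Sample Analysis of Multi-Step Off-Policy TD-Learning via Excursion Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-step off-policy temporal difference (TD) algorithms estimate the fixed point of a generalized Bellman operator from one trajectory. The sample complexity proved for them by Chen, Maguluri, Shakkottai and Shanmugam is quadratic in the inverse of the smallest visitation probability $\kappa_{\min}$. It also scales with the mixing time, the lookahead, and the squares of the largest importance sampling ratios. We prove a sharper bound for the same iterates under weaker assumptions. If $B$ is the linear part of the operator, $\kappa$ the stationary distribution, and $\sigma^2$ the noise variance per visit, then our leading term is, up to logarithms,
$$\|(I-|B|)^{-1}\sigma^2\|_\infty\;\|(I-|B|)^{-1}\kappa^{-1}\|_\infty\;\epsilon^{-2}.$$
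Slow mixing costs only an additive hitting time. A lower bound for small stepsizes shows that the leading term is attained for every lookahead.

In particular, on-policy $n$-step TD, and Tree-Backup$(\lambda)$ and Retrace$(\lambda)$ with expected backups and fixed $\lambda<1$, have leading term at most $\tilde O(\kappa_{\min}^{-1}(1-\gamma)^{-3}\epsilon^{-2})$. For on-policy TD$(0)$, the bound also refines the recent minimax-optimal guarantee of Peng.

## 1 Introduction

Many reinforcement learning methods repeatedly evaluate a target policy using data collected under a different behavior policy. TD-learning [3] does this by correcting multi-step returns with importance sampling ratios. Products of these ratios can be large, which has led to algorithms that modify them: Tree-Backup$(\lambda)$, or TB$(\lambda)$ [4], $Q^\pi(\lambda)$ [5], Retrace$(\lambda)$ [6], and $Q$-trace [7].

Chen et al. [1] analyzed all of these algorithms through one generalized Bellman operator. Their sample complexity contains $\kappa_{\min}^{-2}$, so it is at least quadratic in the number of state-action pairs. It is also proportional to the mixing time. Both losses are now known to be avoidable for one-step TD [2, 8]. We remove them for the whole multi-step family, and we identify the variance and coverage quantities that replace the worst-case ones.

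### 1.1 Main Contributions

Theorem 1 bounds the moments of the sup-norm error of the last iterate. Under the hypotheses of [1], its variance term is smaller than theirs by a factor of order at least $\kappa_{\min}^{-1}(1+t_{\rm mix}/n)$, where $n$ is the lookahead. Its leading term depends on the ratios only through first and second moments. The theorem does not require aperiodicity, or the condition $c\le\rho$ that [1] imposes on the two generalized ratios.

Theorem 2 gives instances, for every $n$, on which both the convergence rate and the leading variance term are attained. It also separates two implementations of Retrace$(\lambda)$. Sampling the next action can cost a factor $r_{\max}/(1-\gamma)$ more than averaging over it, where $r_{\max}$ is the largest importance sampling ratio.

### 1.2 Asynchronous Updates and Excursions

The usual treatment of Markovian noise freezes the whole iterate for a mixing time. In a tabular algorithm, coordinate $y$ is already frozen between visits to $y$, however long the excursion lasts. By Kac's formula, the expected occupation measure of that excursion is exactly proportional to the stationary distribution. We therefore average each coordinate over its own excursions, and we choose the weights of an $\ell_p$-type Lyapunov function so that these different averages can be added.

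### 1.3 Related Literature

*One-Step TD-Learning.* Li et al. [8] proved the minimax rate for synchronous TD, and an asynchronous bound with one more factor of $1/(1-\gamma)$. Peng [2] removed that factor and obtained an additive hitting time, for a one-step state-value update whose entire residual is importance weighted. Kaya and Hashemi [14] extended this to distributional TD. Peng argues in reverse time with random update matrices that are nonnegative and substochastic. The update matrices of [1] generally lack these properties, and they depend on overlapping windows of the trajectory.

*Multi-Step TD-Learning.* Mou et al. [10] and Duan and Wainwright [11] gave instance-dependent Euclidean or $L^2$ bounds for averaged and least-squares estimators. Concentration bounds for general contractive stochastic approximation appear in [12, 13]. To our knowledge, the sup-norm sample complexity in [1] for the multi-step off-policy family has not previously been improved.

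*Borrowed Techniques.* The operator formulation and the use of weighted $\ell_p$-norms with logarithmic $p$ come from [1]. Anchoring at a coordinate's own visits, and making successive hitting costs cancel, are ideas of [2]. Lemma 1 is a forward-time, generating-function counterpart of the latter. We also use the backward view of traces [3], conditioning on a delayed iterate [9], and the total-variance argument of [15].

### 1.4 Preliminaries

Consider a finite MDP with $\mathcal X=\mathcal S\times\mathcal A$, $d=|\mathcal X|$, reward $R:\mathcal X\to[0,1]$, discount factor $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. The target policy is $\pi$. The behavior policy $\pi_b$ generates the chain $X_k=(S_k,A_k)$, with transition matrix $P$, natural filtration $\mathcal F_k$, and arbitrary initial law.

We write $\|\cdot\|$ for the sup-norm and its induced matrix norm. Absolute values, inequalities, and powers of vectors are entrywise. For $g:\mathcal X\to\mathbb R$, let $P_g=P\,\mathrm{diag}(g)$. Let $D_{g,\min}$ and $D_{g,\max}$ be the extreme values over $s$ of $\sum_a\pi_b(a|s)g(s,a)$. Finally, $f(z)=\sum_{i=0}^{n-1}z^i$.

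## 2 Finite-Sample Analysis of Multi-Step Off-Policy TD-Learning

Complete proofs for this section are in Appendix A.

### 2.1 The Algorithm Model

Fix generalized importance sampling ratios $c,\rho:\mathcal X\to\mathbb R_+$, a stepsize $\alpha>0$, and a deterministic $Q_0$. The algorithm is
$$Q_{k+1}=Q_k+\alpha\, e_{X_k}\sum_{j=k}^{k+n-1}C_{k,j}\Delta_j(Q_k),\tag{1}$$
where $e_x$ is a coordinate vector and
$$C_{k,j}=\prod_{l=k+1}^{j}\gamma c(X_l),\qquad \Delta_j(Q)=R(X_j)+\gamma[MQ](X_{j+1})-Q(X_j).$$
We allow two choices of the matrix $M$. Both satisfy $PM=P_\rho$.

- *Sampled form:* $[MQ](s,a)=\rho(s,a)Q(s,a)$. This is Algorithm 1 of [1].
- *Expected form:* $[MQ](s,a)=\sum_{a'}\pi_b(a'|s)\rho(s,a')Q(s,a')$. For $\rho=\pi/\pi_b$, this is the backup used in [4, 5, 6].

**Assumption 1.** The policy $\pi_b$ is everywhere positive, and its state chain is irreducible.

Let $\kappa$ be the stationary distribution of $\{X_k\}$. Let $\tau_y$ and $\tau_y^+$ be the first times $k\ge0$ and $k\ge1$, respectively, at which $X_k=y$. Set
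$$h(x,y)=\mathbb E_x\tau_y,\qquad t_{\rm hit}=\max_{x,y}\mathbb E_x\tau_y^+ .$$
Kac's formula states that $\mathbb E_y\tau_y^+=1/\kappa(y)$ [16].

For comparisons only, let $t_{\rm mix}\ge1$ be the $1/4$-mixing time of an aperiodic chain. The standard identity $\kappa(y)h(x,y)=\sum_t(P^t(y,y)-P^t(x,y))$ gives $t_{\rm hit}\le2t_{\rm mix}/\kappa_{\min}$.

### 2.2 The Contraction Property

The generalized Bellman operator is $Q\mapsto BQ+TR$, where
$$T=\sum_{i=0}^{n-1}(\gamma P_c)^i,\qquad B=I-T(I-\gamma P_\rho).$$

**Assumption 2.** $\eta:=1-\|B\|>0$.

The unique fixed point is then $Q^*=(I-\gamma P_\rho)^{-1}R$. It equals $Q^\pi$ when $\rho=\pi/\pi_b$. The next proposition, a small extension of a computation in [1], shows that Assumption 2 covers their conditions $c\le\rho$ and $\gamma D_{\rho,\max}<1$.

**Proposition 1.** Let $\rho'=c+|\rho-c|$. If $\gamma D_{\rho',\max}<1$, then $\eta\ge f(\gamma D_{c,\min})(1-\gamma D_{\rho',\max})$. If $c\le\rho$, then $\rho'=\rho$ and $B\ge0$.

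### 2.3 Identifying the Rate and the Variance

The rate in [1] is $\omega=\kappa_{\min}\eta$, with $\eta$ replaced by the lower bound in Proposition 1. We use instead
$$\omega_*=\|(I-|B|)^{-1}\kappa^{-1}\|^{-1},\qquad \kappa_*=\omega_*/\eta .$$
Thus a rarely visited pair is charged only as often as bootstrapping passes through it.

**Proposition 2.**

1. $\omega\le\omega_*\le\kappa_{\min}$. In particular, $\kappa_*\ge\kappa_{\min}$.
2. If $B\ge0$, the mean dynamics satisfy $\|e^{-t\,\mathrm{diag}(\kappa)(I-B)}\|>1/2$ for all $0\le t<1/(2\omega_*)$.
3. If $n=1$ and $\rho\equiv1$, then $\kappa_*^{-1}\le d+2t_{\rm mix}/(H\kappa_{\min})$.

The noise $\xi_j=\Delta_j(Q^*)$ satisfies $\mathbb E[\xi_j|\mathcal F_j]=0$. Let $v(x)=\mathbb E_x\xi_0^2$ and $v_l=\sum_{i<l}(\gamma^2P_{c^2})^iv$. Define
$$\sigma^2(x)=v_n(x)+2\sum_{l=1}^{n-1}(\gamma P_c)^l(x,x)\,v_{n-l}(x),\qquad \mathcal V=\|(I-|B|)^{-1}\sigma^2\| .$$
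The first term of $\sigma^2(x)$ is the variance of one update at $x$. The sum accounts for returns to $x$ within the lookahead window.

**Proposition 3.**

1. $\|v\|\le D_{\rho^2,\max}\|Q^*\|^2$ and $\mathcal V\le2f(\gamma D_{c,\max})f(\gamma^2D_{c^2,\max})\|v\|/\eta$.
2. If $c\le\rho$ and $\gamma c_{\max}\le1$, then $\mathcal V\le2f(\gamma D_{c,\max})\|(I-\gamma P_\rho)^{-1}v\|$.
3. If $\rho=\pi/\pi_b$, and either $\pi=\pi_b$ or the expected form is used, then $\|(I-\gamma P_\rho)^{-1}v\|\le2H^2$.

### 2.4 Finite-Sample Convergence Guarantees

Two pathwise constants enter the stepsize condition and a lower-order term. The linear part of the sum in (1) is $L_k(u)=-u(X_k)+\sum_{i=1}^nw_{k,i}^\top u$, where
$$w_{k,i}^\top=\gamma C_{k,k+i-1}\big(M(X_{k+i},\cdot)-\mathbb I\{i<n\}c(X_{k+i})e_{X_{k+i}}^\top\big).$$
Taking maxima over all feasible paths, define
$$W=1+\max\sum_{i=1}^n\|w_{0,i}\|_1,\qquad \Xi=\max\,\max_{l\le n}\Big|\sum_{j<l}C_{0,j}\xi_j\Big| .$$
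With $\Lambda=f(\gamma c_{\max})(1+\gamma\|M\|)$, we have $W\le\Lambda$ and $\Xi\le\Lambda(1+\|Q^*\|)$.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold, and that
$$p\ge3\log_2\frac{10(1+\alpha t_{\rm hit})}{\omega},\qquad \alpha\le\frac{c_1\eta}{pnW^2}.$$
Then, for either form of (1) and all $K\ge1$,
$$\big(\mathbb E\|Q_K-Q^*\|^p\big)^{2/p}\le36\|Q_0-Q^*\|^2\exp\Big(-K\min\Big\{\frac{\omega_*\alpha}{400},\frac1{2pt_{\rm hit}}\Big\}\Big)+c_2\,p\alpha\mathcal V+c_3\Big(\frac{pn\alpha W\Xi}{\eta}\Big)^2 .\tag{2}$$
One may take $c_1=1/12800$, $c_2=1728$, and $c_3=216\cdot3200^2$.

The left side of (2) dominates the mean-square error. To compare with [1], let $t_{\alpha,n}$ be $n+1$ plus the mixing time at precision $\alpha$. The main theorem of [1] requires $\alpha t_{\alpha,n}\lesssim\omega/(\Lambda^2\log(2d/\omega))$, and its variance term has order
$$\Lambda^2(1+\|Q^*\|)^2\,\frac{\alpha\,t_{\alpha,n}\log(2d/\omega)}{\kappa_{\min}\eta}.$$
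In that stepsize range we may take $p=O(\log(2/\omega))$, and the rate in (2) has order $\omega_*\alpha\ge\omega\alpha$. Appendix A.3 shows that $\mathcal V\le2n\Xi^2/\eta$, so the last two terms of (2) are $O(pn\alpha\Xi^2/\eta)$. Up to absolute constants, Theorem 1 therefore implies their theorem with the variance term multiplied by $\kappa_{\min}n/t_{\alpha,n}$. Proposition 3 often gives a much larger gain.

**Corollary 1.** Let $\epsilon>0$, $\delta\in(0,1)$, and $p=3\log_2(20t_{\rm hit}/\omega)+\log(1/\delta)$. For a suitable constant stepsize, both $\mathbb E\|Q_K-Q^*\|^2\le\epsilon^2$ and $\mathbb P(\|Q_K-Q^*\|>\epsilon)\le\delta$ hold once $K$ exceeds an absolute constant times
$$p\log\Big(2+\frac{\|Q_0-Q^*\|}{\epsilon}\Big)\bigg[\underbrace{\frac{\mathcal V}{\omega_*\epsilon^2}}_{T_1}+\underbrace{\frac{nW(W+\Xi/\epsilon)}{\eta\,\omega_*}}_{T_2}+\;t_{\rm hit}\bigg].$$

Only $T_1$ has order $\epsilon^{-2}$. The largest ratios and the explicit factor $n$ appear only in $T_2$.

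### 2.5 A Matching Lower Bound

**Theorem 2.** Fix $n\ge1$, $\gamma\in(0,1)$, $r\ge2$, $\bar c\in[0,r]$, and either form of (1). There are two-state, two-action instances with $\rho=\pi/\pi_b\in\{0,r\}$, $c=\min(\bar c,\rho)$, $Q_0=0$, and arbitrarily small $\kappa_{\min}$, each with the following property. For all sufficiently small $\alpha$ and all $K\ge1$,
$$\mathbb E\|Q_K-Q^*\|^2\ge\tfrac12\|Q_0-Q^*\|^2e^{-8\omega\alpha K}+\tfrac18\alpha\mathcal V .$$
Moreover, $\mathcal V\ge\gamma^3(r-\gamma)/(1-\gamma^2)^3$ in the sampled form, and $\mathcal V\ge\gamma^3(1-\gamma)/(1-\gamma^2)^3$ in the expected form.

Since $\omega\le\omega_*$, these stepsizes need $\Omega(T_1\log(1/\epsilon))$ samples as $\epsilon\to0$. This matches Corollary 1 up to the factor $p$. The lower bound concerns algorithm (1), and we do not claim that $T_2$ is sharp.

## 3 Application to Specific TD-Learning Algorithms

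Let
$$r_{\max}=\max_{s,a}\frac{\pi(a|s)}{\pi_b(a|s)},\qquad \chi=\max_s\sum_a\frac{\pi(a|s)^2}{\pi_b(a|s)}\le r_{\max}.$$
The results below follow from Corollary 1; the substitutions are in Appendix B. When quoting [1], we display the mixing time that is suppressed in its order notation.

### 3.1 Finite-Sample Analysis of $n$-Step TD and Vanilla IS

**Theorem 3.** Use the sampled form with $c=\rho=\pi/\pi_b$. Then
$$T_1\le\frac{2\chi f(\gamma^2\chi)H^3}{\kappa_*(1-\gamma^n)\epsilon^2}.$$
If $\pi=\pi_b$, then $T_1\le4H^3/(\kappa_*\epsilon^2)$ for every $n$. If also $n\le H^2$ and $\epsilon\le1$, the full sample complexity is $\tilde O(H^3/(\kappa_*\epsilon^2)+t_{\rm hit})$.

The exponential factor $(\gamma r_{\max})^{2n}$ in [1] thus becomes $(\gamma^2\chi)^n$ in the leading term.

For on-policy TD$(0)$, the leading term in [2] is $H^3/(\kappa_{\min}\epsilon^2)$, which is minimax optimal up to logarithms. Theorem 3 extends this rate to multi-step TD. At $n=1$ its leading term is never larger in order. By Proposition 2(3), it is smaller by a factor of order at least $\min\{H/t_{\rm mix},\,1/(d\kappa_{\min})\}$.

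### 3.2 Finite-Sample Analysis of TB$(\lambda)$, Retrace$(\lambda)$, and $Q^\pi(\lambda)$

These algorithms use $\rho=\pi/\pi_b$, with $c=\lambda\pi$, $c=\lambda\min(1,\rho)$, and $c=\lambda$, respectively.

**Theorem 4.** Let $\rho=\pi/\pi_b$ and $c\le\min(\lambda,\rho)$, where $\lambda<1$ is treated as a constant. For $\epsilon\le1$, the sample complexity is
$$\tilde O\Big(\frac{\chi H^4}{\kappa_*\epsilon^2}+\frac{nr_{\max}^2H^3}{\kappa_*\epsilon}+t_{\rm hit}\Big)\quad\text{in the sampled form,}$$
$$\tilde O\Big(\frac{H^3}{\kappa_*\epsilon^2}+\frac{nH^3}{\kappa_*\epsilon}+t_{\rm hit}\Big)\quad\text{in the expected form.}$$

The bound in [1] for the sampled form is $\tilde O((t_{\rm mix}+n)r_{\max}^2H^4/(\kappa_{\min}^2\epsilon^2))$. Theorem 2 with $\bar c=\lambda$ and $\gamma\ge1/2$ attains both of our leading terms. The factor $\chi H$ between the two forms is therefore real.

For $Q^\pi(\lambda)$, the condition $c\le\rho$ forces $\lambda=0$ as soon as $\pi$ excludes an action. In contrast, Theorem 1 applies to every $\lambda\le1$ with
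$$\gamma\lambda\max_s\|\pi(\cdot|s)-\pi_b(\cdot|s)\|_1<1-\gamma,$$
which is the convergence range found in [5].

### 3.3 Finite-Sample Analysis of $Q$-Trace

**Theorem 5.** Let $c=\min(\bar c,\pi/\pi_b)$ and $\rho=\min(\bar\rho,\pi/\pi_b)$, with $\bar c\le\min(\bar\rho,1/\gamma)$. Then
$$T_1\le\frac{f(\gamma D_{c,\max})}{f(\gamma D_{c,\min})}\cdot\frac{2\bar\rho}{\kappa_*(1-\gamma D_{\rho,\max})^4\epsilon^2}.$$

In [1], the trace ratio, the truncation level, and the inverse coverage all appear squared, and the result is multiplied by $t_{\rm mix}+n$.

## 4 Proof Sketch of Theorem 1

The full proof is in Appendix A.4. It has three ingredients.

First, $Q_k$ depends on samples after time $k$. We replace its error by an adapted process that receives each noise term when that term is observed. The quadratic variation of this process produces $\sigma^2$.

Second, we measure coordinate $x$ by $(e^2+b(x))^{p/2}$, after a rescaling that exposes $\omega_*$. The offset $b$ solves a Bellman equation driven by $\sigma^2$. It cancels the second-order Taylor term, which is why $\mathcal V$ appears in the bound.

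Third, we sum the drift against $\theta^k$ for some $\theta>1$, and split each coordinate's sum into excursions. A $\theta$-weighted Kac identity turns the interaction between coordinates into a substochastic matrix. The resolvent of that matrix supplies the Lyapunov weights.

## 5 Conclusion

The leading sample complexity of multi-step off-policy TD-learning is bounded by the product of two resolvents of the generalized Bellman operator, one measuring variance and one measuring coverage. The bound is attained for every lookahead. Our analysis is limited to constant stepsizes. Decreasing schedules, which [2] treats for one-step TD, and the optimal form of $T_2$ are left open.

# Appendix

## A Technical Details in Section 2

### A.1 Proof of Proposition 1

Expanding the definition gives
$$B=\sum_{i=0}^{n-2}(\gamma P_c)^i\gamma P_{\rho-c}+(\gamma P_c)^{n-1}\gamma P_\rho .$$
This is nonnegative if $c\le\rho$. In general, $|\rho-c|=\rho'-c$ and $\rho\le\rho'$, so $|B|\le I-T(I-\gamma P_{\rho'})$. Apply both sides to $\mathbf 1$, and use $P_{\rho'}\mathbf 1\le D_{\rho',\max}\mathbf 1$ and $T\mathbf 1\ge f(\gamma D_{c,\min})\mathbf 1$. ∎

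### A.2 Proof of Proposition 2

(1) The Neumann series gives $\kappa^{-1}\le(I-|B|)^{-1}\kappa^{-1}\le\mathbf 1/\omega$.

(2) The matrices $e^{-t\,\mathrm{diag}(\kappa)(I-B)}$ form a substochastic semigroup. Their integral over $t\ge0$, applied to $\mathbf 1$, is $(I-B)^{-1}\kappa^{-1}$. If the norm is at most $1/2$ at time $t$, submultiplicativity gives $1/\omega_*\le2t$.

(3) Here $B=\gamma P$ and $\eta=1/H$. We have $[P^t\kappa^{-1}](x)\le d+\|P^t(x,\cdot)-\kappa\|_{\rm TV}/\kappa_{\min}$, and the total variation distance is at most $2^{-\lfloor t/t_{\rm mix}\rfloor}$. Multiply by $\gamma^t/H$ and sum. ∎

### A.3 Proof of Proposition 3

Define
$$\Gamma_k=\sum_{t=k}^{k+n-1}\xi_t^2\,C_{k,t}\Big(C_{k,t}+2\sum_{l=k+1}^t\mathbb I\{X_l=X_k\}C_{l,t}\Big).$$
Since $C_{k,t}=C_{k,l}C_{l,t}$, the Markov property gives
$$\mathbb E[\Gamma_k|\mathcal F_k]=\sigma^2(X_k).\tag{3}$$
Let $\Psi_k=\sum_{j=k}^{k+n-1}C_{k,j}\xi_j$. By orthogonality of martingale differences,
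$$\sigma^2(x)=\mathbb E_x\Big[\Psi_0^2+2\sum_{l=1}^{n-1}\mathbb I\{X_l=x\}\Psi_0\Psi_l\Big]\le2n\Xi^2 .$$
This proves the bound $\mathcal V\le2n\Xi^2/\eta$ used in Section 2.4. The definition of $\sigma^2$ also gives $\sigma^2\le2f(\gamma D_{c,\max})v_n$.

(1) We have $v(x)=\gamma^2\mathrm{Var}_x([MQ^*](X_1))\le D_{\rho^2,\max}\|Q^*\|^2$, using Jensen's inequality in the expected form. Also $\|v_n\|\le f(\gamma^2D_{c^2,\max})\|v\|$ and $\|(I-|B|)^{-1}\|\le1/\eta$.

(2) Here $\gamma^2c^2\le\gamma c$, so $v_n\le Tv$. Moreover $B\ge0$ and $(I-B)^{-1}T=(I-\gamma P_\rho)^{-1}$.

(3) Now $P_\rho$ is stochastic and $Q=Q^*$ takes values in $[0,H]$. In both cases,
$$v\le\gamma^2P_\rho Q^2-(\gamma P_\rho Q)^2=\gamma^2P_\rho Q^2-(Q-R)^2\le2H\mathbf 1-(I-\gamma P_\rho)Q^2 .$$
Apply the nonnegative matrix $(I-\gamma P_\rho)^{-1}$. ∎

### A.4 Proof of Theorem 1

Fix $K$, and note that $p\ge4$. Set
$$\beta=\min\Big\{\frac{p\alpha\omega_*}{400},\frac1{2t_{\rm hit}}\Big\},\qquad\theta=1+\beta\le\frac32,\qquad\zeta=\frac{\eta}{200pW}.$$
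The stepsize condition is equivalent to $64n\alpha W\le\zeta$.

Let $\psi=\mathbf 1+\omega_*(I-|B|)^{-1}\kappa^{-1}$, so that $1\le\psi\le2$. Define
$$\bar B(x,y)=|B(x,y)|\frac{\psi(y)}{\psi(x)},\qquad \eta_x=1-\sum_y\bar B(x,y).$$
Since $\eta_x=[(I-|B|)\psi](x)/\psi(x)$, we have
$$\tfrac12\big(\eta+\omega_*/\kappa(x)\big)\le\eta_x\le1.\tag{4}$$

#### A.4.1 The Excursion Weights

Define
$$N(y,x)=\mathbb E_y\sum_{k<\tau_y^+}\theta^k\,\mathbb I\{X_k=x\},\qquad \ell(y)=\sum_xN(y,x),\qquad\Theta(y,x)=\mathbb E_y\theta^{\tau_x}.$$

**Lemma 1.** The following hold for all $x,y$.

(a) $\mathbb E_x\sum_{k<\tau_y}\theta^k\le2h(x,y)\le1/\beta$. Moreover, $\Theta(x,y)\le1+2\beta h(x,y)$ and $1\le\ell(y)\le2/\kappa(y)$.

(b) $\ell(x)N(y,x)=\Theta(y,x)\ell(y)$.

(c) $\sum_y|B(x,y)|\,h(y,x)\le3nW/\kappa_{\min}$.

*Proof.* (a) With $t=\mathbb E_x\tau_y^+\le t_{\rm hit}$, we have
$$1+2\theta\sum_{x'}P(x,x')h(x',y)=1+2\theta(t-1)\le2t .$$
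For $x\ne y$, $t=h(x,y)$. Induction on $j$ therefore gives $\mathbb E_x\sum_{k<\min(\tau_y,j)}\theta^k\le2h(x,y)$, and we let $j\to\infty$. The display with $x=y$ then bounds $\ell(y)$. Finally, $\theta^{\tau_y}=1+\beta\sum_{k<\tau_y}\theta^k$.

(b) Temporarily take $\theta\in(0,1)$, and let $\mathsf G=\sum_k\theta^kP^k$. Decomposing at the last visit to $y$, and at the first visit to $x$, gives
$$\mathsf G(y,x)=\mathsf G(y,y)N(y,x)=\Theta(y,x)\mathsf G(x,x).$$
Summing the first equality over $x$ gives $\mathsf G(y,y)\ell(y)=1/(1-\theta)$ for every $y$. This proves (b) for $\theta\in(0,1)$. Both sides of (b) are power series in $\theta$ with nonnegative coefficients. Their coefficients must agree, so (b) holds for our $\theta$ as well.

(c) We first show that $h((s,a),(s,a'))\le2/\kappa_{\min}$. From $(s,a)$, the next visit to state $s$ takes expected time at most $1/\kappa(s,a)$. At that visit the action is drawn afresh. The expected remaining time to hit $(s,a')$ is at most $1/\kappa(s,a')$, by the same decomposition of the return time to $(s,a')$.

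Now $B(x,\cdot)=\mathbb E_x\sum_iw_{0,i}^\top$, where $w_{0,i}$ is $\mathcal F_i$-measurable and supported on $\{S_i\}\times\mathcal A$. Let $\tau\ge n$ be the time of the $n$th return to $x$. Then $h(X_i,x)\le\mathbb E_x[\tau|\mathcal F_i]$ for $i\le n$, and $\mathbb E_x\tau=n/\kappa(x)$. By the triangle inequality for $h$ and the tower property,
$$\sum_y|B(x,y)|h(y,x)\le\mathbb E_x\Big[\Big(\tau+\frac2{\kappa_{\min}}\Big)\sum_i\|w_{0,i}\|_1\Big]\le\frac{W(n+2)}{\kappa_{\min}}.\qquad∎$$

**Lemma 2.** There is a vector $\mu\ge\ell$, with $m:=\sum_x\mu(x)\le8d/\omega$, such that
$$\sum_x\mu(x)\bar B(x,y)N(y,x)\le\mu(y)\quad\text{for all }y .$$

*Proof.* Let $\hat B(x,y)=\bar B(x,y)\Theta(y,x)$. By (4) and Lemma 1(a,c), its row sums are at most
$$1-\frac\eta2+\frac{12\beta nW}{\kappa_{\min}}\le1-\frac\eta2+p\alpha nW\le1-\frac\eta4,$$
where we used $\omega_*\le\kappa_{\min}$. Hence $\nu^\top=\mathbf 1^\top(I-\hat B)^{-1}$ satisfies $\nu\ge\mathbf 1$, $\nu^\top\hat B\le\nu^\top$, and $\sum_x\nu(x)\le4d/\eta$. Put $\mu(x)=\nu(x)\ell(x)$. Lemma 1(a) bounds $m$. By Lemma 1(b), the sum in the statement equals $[\nu^\top\hat B](y)\,\ell(y)\le\mu(y)$. ∎

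#### A.4.2 An Adapted Error Process and Its Potential

Let $E_k=Q_k-Q^*$. Then $E_{k+1}=E_k+\alpha e_{X_k}(L_k(E_k)+\Psi_k)$ and $|L_k(u)|\le W\|u\|$. For $\mathcal F_k$-measurable $u$,
$$\mathbb E[L_k(u)|\mathcal F_k]=[(B-I)u](X_k).\tag{5}$$
Define
$$G_t=E_0+\alpha\sum_{k=0}^{K-1}e_{X_k}\Big(\mathbb I\{k+n\le t\}L_k(E_k)+\sum_{j=k}^{\min(k+n,t)-1}C_{k,j}\xi_j\Big).$$
This vector is $\mathcal F_t$-measurable, with $G_0=E_0$ and $G_{K+n-1}=E_K$. Its increments are
$$G_{t+1}-G_t=\alpha(D_t+z_t\xi_t),\qquad z_t=\sum_{\substack{0\le k<K\\ k\le t<k+n}}C_{k,t}e_{X_k}.$$
Here $D_{k+n-1}=e_{X_k}L_k(E_k)$ for $0\le k<K$, and $D_t=0$ otherwise.

Set
$$b_0=8p\alpha\mathcal V+(16n\alpha\Xi/\zeta)^2,\qquad b=2b_0\mathbf 1-4p\alpha(I-\bar B)^{-1}\sigma^2 .$$
Since $1\le\psi\le2$, we have $\|(I-\bar B)^{-1}\sigma^2\|\le2\mathcal V$. Thus $b_0\le b(x)\le2b_0$. Define
$$\phi_x(e)=\sqrt{e^2/\psi(x)^2+b(x)},\qquad F_x=\phi_x^p .$$
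The function $\phi_x$ is $1$-Lipschitz, $|F_x'|\le p\phi_x^{p-1}$, and $0\le F_x''\le p^2\phi_x^{p-2}$. Write
$$Y_k(x)=\phi_x(G_k(x)),\quad \bar Y_k(x)=\max\{Y_k(x),\|Y_k\|/2\},\quad U_k=Y_k^p,\quad\bar U_k=\bar Y_k^p .$$
Then, for every $x$,
$$\|G_k\|\le4\bar Y_k(x),\qquad \bar U_k(x)\le U_k(x)+2^{-p}\|U_k\|.\tag{6}$$

**Lemma 3.** For $0\le k<K$, $k\le t\le k+n$, and every $x$, both $\|E_k-G_k\|$ and $\|G_t-G_k\|$ are at most
$$8n\alpha(W\|G_k\|+\Xi)\le\zeta\bar Y_k(x).$$

*Proof.* Let $k'=\max(k-n+1,0)$. Consider the vectors $E_j$ for $k'\le j\le k$ and $G_t$ for $k\le t\le k+n$. Let $\varrho$ be their largest distance from $E_{k'}$. Each differs from $E_{k'}$ by at most $2n$ complete or partial updates, and the linear parts of these updates involve only $E_j$ with $k'\le j\le k$. Since $\|E_j\|\le\|G_k\|+2\varrho$,
$$\varrho\le2n\alpha\big(W\|G_k\|+2W\varrho+\Xi\big).$$
As $4n\alpha W\le1/2$, we get $2\varrho\le8n\alpha(W\|G_k\|+\Xi)$. The last inequality of the lemma follows from (6), $64n\alpha W\le\zeta$, and $16n\alpha\Xi/\zeta\le\sqrt{b_0}\le\bar Y_k(x)$. ∎

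We have $(1+\zeta)^p\le1+2p\zeta\le2$. Hence any $e$ with $|e-G_k(x)|\le\zeta\bar Y_k(x)$ satisfies
$$F_x(e)\le(1+2p\zeta)\bar U_k(x),\qquad|F_x'(e)|\le2p\bar Y_k(x)^{p-1},\qquad F_x''(e)\le2p^2\bar Y_k(x)^{p-2}.\tag{7}$$

#### A.4.3 The Drift and Excursion Inequalities

With all sums over $0\le k<K$, define
$$J(x)=\sum_k\theta^k\,\mathbb E[\mathbb I\{X_k=x\}\bar U_k(x)],\qquad\Phi(x,y)=\sum_k\theta^k\,\mathbb E[\mathbb I\{X_k=x\}U_k(y)],$$
$$Z=\sum_k\theta^k\,\mathbb E\|U_k\| .$$
These quantities are finite, because there are finitely many paths of a given length.

**Lemma 4.** For every $x$,
$$\begin{aligned}\theta^K\mathbb EF_x(E_K(x))\le{}&\|U_0\|+2\beta\Big[\sum_y\Phi(y,x)+2^{-p}Z\Big]\\&+\alpha\theta\Big[\sum_y\bar B(x,y)\Phi(x,y)-\Big(1+\frac{p\eta_x}8\Big)J(x)+p2^{-p}Z+\frac{p\theta^K}{2\beta}(4b_0)^{p/2}\Big].\end{aligned}$$

*Proof.* Write $F=F_x$, $g_t=G_t(x)$, and $\theta_t=\theta^{\max(t-n+1,0)}$. Telescoping gives
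$$\theta^KF(E_K(x))-F(g_0)=\sum_{t=0}^{K+n-2}\theta_{t+1}\big(F(g_{t+1})-F(g_t)\big)+\beta\sum_{k<K}\theta^kF(g_{k+n-1}).\tag{8}$$
By (6) and (7), the last term has expectation at most $2\beta[\sum_y\Phi(y,x)+2^{-p}Z]$.

For some $\tilde g_t$ between $g_t$ and $g_{t+1}$, Taylor's theorem gives
$$F(g_{t+1})-F(g_t)\le\alpha F'(g_t)\big(D_t(x)+z_t(x)\xi_t\big)+\alpha^2F''(\tilde g_t)\big(D_t(x)^2+z_t(x)^2\xi_t^2\big).$$
The term $F'(g_t)z_t(x)\xi_t$ has mean zero. We assign each remaining term to an index $k<K$ with $X_k=x$. Below, $Y,\bar Y,U,\bar U$ denote the values at $(k,x)$.

*The terms containing $D_t$.* Here $t=k+n-1$ and $\theta_{t+1}=\theta^{k+1}$. Lemma 3, (6), and (7) give
$$|F'(g_t)L_k(E_k)-F'(g_k)L_k(G_k)|\le(8p^2+2p)\zeta W\bar U,$$
$$\alpha F''(\tilde g_t)L_k(E_k)^2\le50p^2\alpha W^2\bar U\le p^2\zeta W\bar U .$$
These two bounds sum to at most $10p^2\zeta W\bar U\le p\eta_x\bar U/10$.

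*The terms containing $z_t^2$.* Expand $z_t(x)^2$, and assign each product to the earlier of its two indices, $k$. All products are nonnegative. Moreover $\theta_{t+1}\le\theta^{k+1}$, and $F''(\tilde g_t)\le2p^2\bar Y^{p-2}$ by (7). The total assigned to $k$ is therefore at most $2p^2\alpha^2\theta^{k+1}\bar Y^{p-2}\Gamma_k$.

Now condition on $\mathcal F_k$, using (3) and (5). The contribution of $k$ is at most $\alpha\theta^{k+1}\mathbb I\{X_k=x\}$ times
$$F'(g_k)[(B-I)G_k](x)+2p^2\alpha\sigma^2(x)\bar Y^{p-2}+p\eta_x\bar U/10 .\tag{9}$$
If $\bar Y\ne Y$, the middle term is at most $(p/4)b_0\bar Y^{p-2}\le(p/4)2^{-p}\|U_k\|$. At this additive cost, we may replace $\bar Y$ by $Y$ in that term.

*Cancelling the variance.* Let $u=G_k/\psi$ entrywise, so that $u^2=Y_k^2-b$. Using $2|u(x)u(y)|\le u(x)^2+u(y)^2$, the first two terms of (9) are now at most
$$\frac p2Y^{p-2}\Big\{[\bar Bu^2](x)-(1+\eta_x)u(x)^2+4p\alpha\sigma^2(x)\Big\}.\tag{10}$$
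By construction, $[(I-\bar B)b](x)=2b_0\eta_x-4p\alpha\sigma^2(x)$ and $u(x)^2\ge Y^2-2b_0$. The braces are therefore at most
$$\sum_y\bar B(x,y)\big(Y_k(y)^2-Y^2\big)-2\eta_x(Y^2-2b_0).$$
Convexity of $z\mapsto z^{p/2}$ gives $\frac p2Y^{p-2}(Y_k(y)^2-Y^2)\le U_k(y)-U$. Considering the cases $Y^2\ge4b_0$ and $Y^2<4b_0$ gives $2Y^{p-2}(Y^2-2b_0)\ge U-(4b_0)^{p/2}$. Since $p/2-1\ge p/4$, the expression (10) is at most
$$[\bar BU_k](x)-\Big(1+\frac{p\eta_x}4\Big)U+\frac p2(4b_0)^{p/2}.$$
Finally, use $U\ge\bar U-2^{-p}\|U_k\|$ and $1+p/2\le p$. Then (9) is at most
$$[\bar BU_k](x)-\Big(1+\frac{p\eta_x}8\Big)\bar U+p2^{-p}\|U_k\|+\frac p2(4b_0)^{p/2}.$$
Summing over $k$, with $\sum_{k<K}\theta^k\le\theta^K/\beta$, proves the lemma. ∎

**Lemma 5.** For all $x,y$,
$$\Phi(x,y)\le(1+2p\zeta)N(y,x)J(y)+\frac{\|U_0\|}\beta,\qquad\sum_x\Phi(x,y)\le2\ell(y)J(y)+\frac{\|U_0\|}\beta .$$

*Proof.* For $k<\tau_y$, we have $U_k(y)=U_0(y)$. By Lemma 1(a), these times contribute at most $\|U_0\|/\beta$ to $\sum_x\Phi(x,y)$.

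For any other $k<K$, let $j\le k$ be the latest visit to $y$. All updates with index at most $j$ are complete by time $j+n$, and those with index in $(j,k]$ do not affect coordinate $y$. Hence $G_k(y)=G_{\min(k,j+n)}(y)$. Lemma 3 and (7) give
$$U_k(y)\le(1+2p\zeta)\bar U_j(y).$$
The right side is $\mathcal F_j$-measurable. On $\{X_j=y\}$, the sum of $\theta^k\mathbb I\{X_k=x\}$ over the excursion starting at $j$ has conditional mean $\theta^jN(y,x)$ given $\mathcal F_j$. Summing over $j<K$ proves the first claim. Summing also over $x$ proves the second. ∎

#### A.4.4 Combining the Inequalities

Multiply Lemma 4 by $\mu(x)$ and sum over $x$. Bound $\Phi$ by Lemma 5, and apply Lemma 2 and $\ell(x)\le2/\kappa(x)$. The resulting coefficient of $\mu(x)J(x)$ is at most
$$\alpha\theta\Big(2p\zeta-\frac{p\eta_x}8\Big)+\frac{8\beta}{\kappa(x)}\le p\alpha\theta\eta_x\Big(\frac1{200}-\frac18+\frac1{25}\Big)\le-\frac{p\alpha\theta\eta}{25},$$
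where both inequalities use (4).

Since $d\le1/\kappa_{\min}$, the choice of $p$ gives $2^p\ge800/\omega^2\ge100m/\eta$. The coefficient of $Z$ is therefore
$$m2^{-p}(p\alpha\theta+2\beta)\le\frac{p\alpha\theta\eta}{50}.$$
By Lemma 5 and $\mu\ge\ell$,
$$Z\le\sum_{x,y}\Phi(x,y)\le2\mu^\top J+d\|U_0\|/\beta .$$
The terms containing $J$ thus have a nonpositive sum. Dropping them and using $d\le m$ leaves
$$\theta^K\sum_x\mu(x)\,\mathbb EF_x(E_K(x))\le m\|U_0\|\Big(3+\frac{\alpha\theta}\beta+\frac{p\alpha\theta}{50\beta}\Big)+\frac{mp\alpha\theta}{2\beta}\theta^K(4b_0)^{p/2}.$$
Because $p\alpha/\beta\ge400$, $p\ge4$, and $\theta\le3/2$, the right side is at most $(mp\alpha/\beta)\big(\|U_0\|+\theta^K(4b_0)^{p/2}\big)$. The prefactor satisfies
$$\frac{mp\alpha}\beta\le\frac8{\omega^2}\max\Big\{\frac{400}{\omega},2p\alpha t_{\rm hit}\Big\}\le\frac{800p(1+\alpha t_{\rm hit})}{\omega^3}\le p2^p\le3^p .$$
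Since $\mu\ge\mathbf 1$ and $|e|^p\le2^pF_x(e)$, we conclude that
$$\mathbb E\|E_K\|^p\le6^p\big(\theta^{-K}\|U_0\|+(4b_0)^{p/2}\big).$$
Raise this to the power $2/p$, and use $\|U_0\|^{2/p}\le\|E_0\|^2+2b_0$ and $\log\theta\ge\beta/2$. The result is
$$\big(\mathbb E\|E_K\|^p\big)^{2/p}\le36e^{-\beta K/p}\|E_0\|^2+216b_0,$$
which is (2). ∎

### A.5 Proof of Corollary 1

Take $\alpha$ to be a sufficiently small absolute constant times
$$\min\Big\{\frac{\epsilon^2}{p\mathcal V},\ \frac{\eta}{pnW(W+\Xi/\epsilon)}\Big\}.$$
Then $\alpha\le1\le t_{\rm hit}$, so the conditions of Theorem 1 hold. For the stated $K$, the right side of (2) is at most $(\epsilon/e)^2$. Jensen's inequality gives the mean-square bound. Markov's inequality bounds the failure probability by $e^{-p}\le\delta$. ∎

### A.6 Proof of Theorem 2

*The instance.* Take states $\{1,2\}$ and actions $\{a_1,a_2\}$, with $\pi(a_1|s)=1$ and $\pi_b(a_1|s)=1/r$.

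- Under $a_1$, state $1$ is retained with probability $\gamma$, and state $2$ with probability one.
- Under $a_2$, the next state is $1$ with probability $\iota$, from either state.
- The reward is $1$ at $x=(1,a_1)$ and $0$ elsewhere.

Both $c$ and $\rho$ vanish on $a_2$. Consequently $Q_k(2,a_1)=Q^*(2,a_1)=0$ for all $k$, and $L_k(E_k)=L_k(e_x)E_k(x)$ whenever $X_k=x$. Direct computation gives $\|E_0\|=Q^*(x)=1/(1-\gamma^2)$ and $\eta=f(\gamma\bar c/r)(1-\gamma)$. It also gives
$$q:=1-B(x,x)=T(x,x)(1-\gamma^2)=f(\gamma^2\bar c/r)(1-\gamma^2)\le2\eta .$$
Furthermore, $v(x)=\gamma^3(r-\gamma)Q^*(x)^2$ in the sampled form, and $v(x)=\gamma^3(1-\gamma)Q^*(x)^2$ in the expected form.

The vector $(I-B)^{-1}\sigma^2$ equals $\sigma^2(x)/q>0$ at $x$, independently of $\iota$. It vanishes at $(2,a_1)$ and is $O(\iota)$ at the other two pairs. For all small $\iota$, we thus have $\mathcal V=\sigma^2(x)/q$ and $\kappa_{\min}=\kappa(x)=O(\iota)$. The stated bounds on $\mathcal V$ follow from $\sigma^2(x)\ge T(x,x)v(x)$.

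*The error.* Fix such an $\iota$. Implied constants may now depend on the instance, but not on $\alpha$, $k$, or $K$. Let $g_t=G_t(x)$, and redefine $\beta=4\alpha\kappa(x)q$ and $\theta=1+\beta$. The proof of Lemma 3, applied to coordinate $x$ alone, gives
$$|E_k(x)-g_k|+|g_t-g_k|=O(\alpha)(1+|g_k|)\qquad(k\le t\le k+n).$$

Let $\mathcal R_k$ denote any term of size $O(\alpha^2)(\alpha+|g_k|+g_k^2)$. Apply (8) with $F(e)=e^2$, expand the squares exactly, and assign terms to indices $k$ as in Lemma 4. The errors are as follows.

- Replacing $g_{k+n-1}$ and $E_k(x)$ by $g_k$, and $\theta_{t+1}$ by $\theta^k$, costs $\theta^k\mathcal R_k$.
- The terms $\alpha^2D_t(x)^2$ and $\alpha^2D_t(x)z_t(x)\xi_t$ are of type $\mathcal R_k$.
- The products from $z_t(x)^2\xi_t^2$ assigned to $k$ sum exactly to $\Gamma_k$, except for the last $n$ indices. Those indices cost $O(\alpha^2\theta^K)$.

With $\Upsilon_k=\alpha^2\sigma^2(x)-2\alpha qg_k^2$, equations (3) and (5) therefore give
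$$\theta^K\mathbb EE_K(x)^2=E_0(x)^2+\sum_{k<K}\theta^k\,\mathbb E\big[\mathbb I\{X_k=x\}\Upsilon_k+\beta g_k^2+\mathcal R_k\big]+O(\alpha^2\theta^K).$$

By irreducibility, there is a vector $u$ with $u-Pu=e_x-\kappa(x)\mathbf 1$. Replacing the indicator by $\kappa(x)$ changes the sum by $\sum_k\theta^k\mathbb E[\Upsilon_k(u(X_k)-u(X_{k+1}))]$. Sum this expression by parts. The differences $\theta\Upsilon_{k+1}-\Upsilon_k$ are of type $\mathcal R_k$. Since $E_K(x)=g_{K+n-1}$, the two boundary terms are $O(\alpha)$ and $\theta^KO(\alpha^2+\alpha\mathbb EE_K(x)^2)$.

After the replacement, the bracket is $\alpha^2\kappa(x)\sigma^2(x)+2\alpha\kappa(x)qg_k^2+\mathcal R_k$. Because $|g_k|\le\sqrt\alpha+g_k^2/\sqrt\alpha$, it is at least $(1-O(\sqrt\alpha))\alpha^2\kappa(x)\sigma^2(x)$ for small $\alpha$. Summing gives
$$(1+O(\alpha))\,\theta^K\mathbb EE_K(x)^2\ge E_0(x)^2-O(\alpha)+(1-O(\sqrt\alpha))\frac{\alpha\mathcal V}4(\theta^K-1)-O(\alpha^2\theta^K).$$
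For small $\alpha$, uniformly in $K$, this yields $\mathbb EE_K(x)^2\ge\frac12\theta^{-K}E_0(x)^2+\alpha\mathcal V/8$. Since $\log\theta\le\beta\le8\omega\alpha$, the theorem follows. ∎

## B Technical Details in Section 3

Throughout, we use $\omega_*=\eta\kappa_*$.

### B.1 Proof of Theorem 3

Here $\eta=1-\gamma^n$, $f(\gamma)=\eta H$, and $D_{c^2,\max}=D_{\rho^2,\max}=\chi$. Proposition 3(1) gives $\mathcal V\le2\chi f(\gamma^2\chi)H^3$.

If $\pi=\pi_b$, Proposition 3(2,3) gives $\mathcal V\le4\eta H^3$. In this case $W\le2$. Also $\Xi\le H$, because each partial sum telescopes to a difference of two numbers in $[0,H]$. Since $\eta\ge\frac12\min(1,n/H)$, we have $n\le4\eta^2H^2$ whenever $n\le H^2$. Hence $T_2=O(H^3/(\kappa_*\epsilon))$ for $\epsilon\le1$. ∎

### B.2 Proof of Theorem 4

Here $\eta\ge1/H$ and $f(\gamma D_{c,\max})\le f(\gamma c_{\max})\le1/(1-\lambda)$.

In the sampled form, Proposition 3(1,2) gives $\mathcal V=O(\chi H^3)$, while $W=O(r_{\max})$ and $\Xi=O(r_{\max}H)$. In the expected form, Proposition 3(2,3) gives $\mathcal V=O(H^2)$, while $\|M\|=1$ gives $W=O(1)$ and $\Xi=O(H)$. Substitute these into Corollary 1. ∎

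For the tightness remark, the instances of Theorem 2 with $\bar c\le1$ have $\chi=r$ and $\omega\le2\kappa_{\min}/H$. When $\gamma\ge1/2$, the ratio $\mathcal V/\omega$ is therefore $\Omega(rH^4/\kappa_{\min})$ in the sampled form and $\Omega(H^3/\kappa_{\min})$ in the expected form.

The range for $Q^\pi(\lambda)$ follows from Proposition 1, since
$$\sum_a\pi_b(a|s)\rho'(s,a)=\lambda+\|\pi(\cdot|s)-\lambda\pi_b(\cdot|s)\|_1\le1+\lambda\|\pi(\cdot|s)-\pi_b(\cdot|s)\|_1 .$$

### B.3 Proof of Theorem 5

Let $H_\rho=1/(1-\gamma D_{\rho,\max})$. Then $\|Q^*\|\le H_\rho$ and $D_{\rho^2,\max}\le\bar\rho$. Proposition 3(1,2) gives $\mathcal V\le2f(\gamma D_{c,\max})\bar\rho H_\rho^3$. Proposition 1 gives $\eta\ge f(\gamma D_{c,\min})/H_\rho$. Substituting both into $T_1$ proves the claim. ∎
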